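# A Bernstein–von Mises theorem for fiducial inference in Cox models of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiducial inference attaches a distribution to a parameter without using a prior. Cui, Hannig and Edlefsen constructed such a distribution for the Cox model. Their Bernstein–von Mises theorem treats a fixed number of covariates, gives no rate, and needs an extra condition on a Jacobian. We remove that condition and let the number $d$ of covariates grow with the sample size $n$. The total variation error is $O_P(\min\{\sqrt d,\log^4n\}\,d/\sqrt n)$. The Wasserstein error is $O_P(d/\sqrt n)$, simultaneously for all rules that select a point from the fiducial set. An example shows that the second rate is exact, that the first is exact up to logarithms, and that asymptotic normality can fail when $d$ is of order $\sqrt n$.

**Keywords:** Bernstein–von Mises theorem, Cox model, Fiducial inference, Gaussian width, Growing dimension, Random set

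## 1 Introduction

The fiducial argument goes back to Fisher (1930). In its generalized form, it inverts a data generating algorithm to obtain a distribution for the parameter (Hannig et al., 2016). With discrete or censored data the inverse is a random set, as in Dempster–Shafer theory (Dempster, 2008; Cui and Hannig, 2019), and a point must be selected from it.

Cui, Hannig and Edlefsen (2024), henceforth CHE, carried out this construction for the Cox model. They select a point by maximizing a random linear function over the fiducial set. Their main theorem gives convergence to a normal law in total variation for one covariate. It assumes three classical conditions and a fourth one on the limit of a weighted Jacobian. Their appendix states a version for fixed $d$ under an analogous condition.

Other fiducial Bernstein–von Mises theorems include those of Hannig (2013), Liu and Hannig (2016), Borgert and Hannig (2024) and Thomas and Hannig (2026). These keep the dimension fixed. So do the Bayesian results for Cox regression coefficients of Kim (2006), Castillo (2012) and Miller (2021). For posteriors in growing dimension, the long-standing requirement was $d^3\ll n$ (Ghosal, 2000; Panov and Spokoiny, 2015). Kasprzak et al. (2022) and Katsevich (2023a,b) reduced it to $d^2\ll n$. Their arguments use an explicit smooth density. The fiducial law instead arises from a convex program whose constraints are conditioned on the very rare event of being feasible.

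In this paper we show that the fiducial distribution of CHE also has critical dimension $\sqrt n$. Without the fourth condition, it is asymptotically normal in total variation when $d=o(\sqrt n/\log^4n)$. In Wasserstein distance, $d=o(\sqrt n)$ suffices for every selection rule, and fiducial confidence sets then have correct asymptotic coverage. We also compute a bias showing that $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$. We know of no earlier result of this kind for a set-valued fiducial distribution with a growing number of regression coefficients.

Section 2 recalls the construction and introduces a smoothed draw, which is our main tool. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The fiducial distribution for the Cox model revisited

We observe i.i.d. triples $(X_i,Y_i,\Delta_i)$, $i\le n$, with $X_i\in\mathbb R^d$, $Y_i=\min(T_i,C_i)$ and $\Delta_i=1\{T_i\le C_i\}$. Given $X_i$, the failure time $T_i$ is independent of $C_i$ and has hazard $\lambda_0(t)\exp(\beta^{\circ\top}X_i)$. Follow-up ends at time $\tau$, so $C_i\le\tau$. The dimension and the law of the data may depend on $n$.

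Let subjects $i_1,\dots,i_m$ be observed to fail at times $t_1<\dots<t_m$. Put
$$f_k(\beta)=\log\sum_{j:Y_j\ge t_k}e^{\beta^\top X_j}-\beta^\top X_{i_k},\qquad g_k=\nabla f_k,\qquad F=\sum_kf_k,$$
and $f=(f_1,\dots,f_m)$. Each $f_k$ is convex and nonnegative. The partial likelihood is $e^{-F}$, and $\tilde\beta$ denotes its maximizer.

CHE draw $U^*$ uniformly from the part of $[0,1]^m$ where the inequalities $U_k^*\le e^{-f_k(\beta)}$ have a common solution. Equivalently, set $E_k^*=-\log U^*_k$ and
$$Q(E)=\{\beta:f(\beta)\le E\},\qquad \nu(dE)=e^{-\sum_kE_k}1\{Q(E)\neq\emptyset\}\,dE .$$
Then $E^*$ has law $\nu/W$, where $W=\nu(\mathbb R^m)$. The fiducial set is $Q^*=Q(E^*)$. A *selection rule* is any measurable, possibly randomized, choice of $\beta^*\in Q^*$. The Gibbs sampler of CHE targets the rule
$$\beta^*\in\arg\max_{\beta\in Q^*}w^\top\beta,\qquad w\sim N(0,I_d)\text{ independent of }E^*.\tag{1}$$
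We write $P^*$, $\mathbb E^*$ and $\mathcal L^*$ for fiducial probability, expectation and law, given the data.

### 2.2 A smoothed fiducial draw

Let $\rho_E(\beta)=\max_k\{f_k(\beta)-E_k\}$, and define
$$\ell(E)=-m\min\rho_E,\qquad u_E=m(\rho_E-\min\rho_E),\qquad R(E)=\int e^{-u_E(\beta)}d\beta .$$
Thus $Q(E)=\{u_E\le\ell(E)\}$. Given $E^*=E$, draw $s^*$ from the density $p_E=e^{-u_E}/R(E)$. This point need not lie in $Q^*$, but it is close to $Q^*$ and its law is tractable.

**Proposition 2.1.** *Let $f_1,\dots,f_m$ be any real convex functions with $\max_kf_k(\beta)\to\infty$ as $\|\beta\|\to\infty$. Let $\sigma_1,\dots,\sigma_m,\ell$ be independent standard exponential variables. If $\Psi(E,s,\ell)\ge0$ is unchanged when a constant is added to all coordinates of $E$, then*
$$\iint\Psi(E,s,\ell(E))\,p_E(s)\,ds\,\nu(dE)=\int e^{-F(s)}\,\mathbb E\,\frac{\Psi(f(s)+\sigma,s,\ell)}{R(f(s)+\sigma)}\,ds .$$
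*In particular, in the Cox model $\ell(E^*)$ is standard exponential, and $s^*$ has density $\pi=e^{-F}J/W$, where $J(s)=\mathbb E[1/R(f(s)+\sigma)]$.*

Thomas and Hannig (2026, Lemma 1) give a related formula for draws inside the fiducial set. Both formulas resemble the relation between the typical cell and the zero cell of a random tessellation (Schneider and Weil, 2008).

## 3 Theory

### 3.1 A Bernstein–von Mises theorem

For $j=0,1,2$, let $S^j(\beta,t)=n^{-1}\sum_i1\{Y_i\ge t\}X_i^{\otimes j}e^{\beta^\top X_i}$ and $s^j(t)=\mathbb ES^j(\beta^\circ,t)$. Define
$$\bar x=s^1/s^0,\qquad v=s^2/s^0-\bar x\bar x^\top,\qquad H=\int_0^\tau v(t)s^0(t)\lambda_0(t)\,dt .$$
We assume the following, with a constant $M$ that does not depend on $n$.

[1] $P(Y_i\ge\tau)\ge1/M$.

[2] $|\beta^{\circ\top}X_i|\le M$, and $\mathbb E\exp\{(u^\top X_i)^2/M^2\}\le2$ for all unit vectors $u$.

[3] $H\succeq I_d/M$.

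For a fixed model these follow from Conditions [1]–[3] of CHE. The covariates may be discrete, dependent or skewed. There is no counterpart of their Condition [4].

Write $\eta^*=\sqrt n(\beta^*-\tilde\beta)$ and $\epsilon=d/\sqrt n$.

**Theorem 3.1 (Asymptotic normality).** *Assume [1]–[3] and $d=O(\sqrt n)$. For the rule (1),*
$$d_{TV}\{\mathcal L^*(\eta^*),N(0,H^{-1})\}=O_P\Big(\min\{\sqrt d,\log^4n\}\,\frac d{\sqrt n}\Big).$$

For fixed $d$, this is the conclusion of CHE under fewer assumptions and with the rate $n^{-1/2}$. The next result approximates the whole fiducial set and has no logarithmic loss.

**Theorem 3.2 (Arbitrary selection rules).** *Assume [1]–[3] and $d=O(\sqrt n)$. Given the data, $Q^*$ can be coupled with $Z\sim N(0,H^{-1})$ so that*
$$\Big(\mathbb E^*\sup_{\beta\in Q^*}\|\sqrt n(\beta-\tilde\beta)-Z\|^2\Big)^{1/2}=O_P(d/\sqrt n).$$
*Hence $W_2\{\mathcal L^*(\eta^*),N(0,H^{-1})\}=O_P(d/\sqrt n)$, uniformly over selection rules.*

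**Remark 1.** CHE remark that their theorem holds for every selection rule. This needs a metric weaker than total variation. Indeed, $Q^*$ almost surely has interior points, and selecting one with rational coordinates gives a discrete law. Theorem 3.2 is a version of their remark that is valid for all rules.

**Corollary 3.1 (Coverage property).** *Assume [1]–[3] and $d=o(\sqrt n)$. Let $\chi(x)$ be either $u_n^\top x$ for a deterministic unit vector $u_n$, or $\|\Pi_nx\|$ for a deterministic nonzero orthogonal projection $\Pi_n$. For any selection rule and $\alpha\in(0,1)$, let $q_n$ be the fiducial $(1-\alpha)$-quantile of $\chi(\beta^*-\tilde\beta)$. Then $P\{\chi(\beta^\circ-\tilde\beta)\le q_n\}\to1-\alpha$.*

### 3.2 Sharpness of the rates

Consider a two-arm trial with treatment interactions. Let $X^{(1)}$ be Bernoulli$(1/2)$, and let $X^{(j)}=X^{(1)}\xi_j$ for $2\le j\le d$, where the $\xi_j$ are independent random signs. Take $\beta^\circ=0$, $\lambda_0=1$ and $C_i=\tau=\log2$. Conditions [1]–[3] hold, and $H^{-1}=\mathrm{diag}(8,4,\dots,4)$.

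**Theorem 3.3 (Sharpness).** *In this model let $d/\log n\to\infty$ and $d=O(\sqrt n)$. Uniformly over selection rules,*
$$\mathbb E^*\eta_1^*=-(2+o_P(1))\frac d{\sqrt n},\qquad \frac{\epsilon}{\sqrt{\log(e+1/\epsilon)}}=O_P\big(d_{TV}\{\mathcal L^*(\eta^*_1),N(0,8)\}\big).$$

Thus the rate in Theorem 3.2 is attained, and the rate in Theorem 3.1 is attained up to logarithms. If $d\asymp\sqrt n$, the normal approximation already fails for the first coordinate.

## 4 Discussion

The fiducial distribution for the Cox model reaches the dimension threshold known for smooth posteriors. In Wasserstein distance the threshold is exact under Conditions [1]–[3]. In total variation we have not settled the range between $\sqrt n/\log^4n$ and $\sqrt n$ for the rule (1). The smoothed draw $s^*$ does attain the rate $d/\sqrt n$ in total variation (Lemma C.2). All results concern the exact fiducial law, and the mixing time of the Gibbs sampler is a separate question.

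# Appendix

Throughout, $n$ is large and $\epsilon$ is bounded. Positive constants $c,C$ depend only on $M$, on $\sup_n\epsilon$, and on the probability level in Lemma B.1. Matrix norms are operator norms unless marked otherwise. *Negligible* means smaller than every fixed power of $1/n$. We put
$$\delta=\sqrt{d/n}\,\log^{3/4}n,\qquad B_r=\{\beta:\|\beta-\tilde\beta\|\le r\}.$$

## A Proof of Proposition 2.1

Fix $s$, and split $\mathbb R^m$ into the lines $\{E^0+y\mathbf 1/m:y\in\mathbb R\}$ with $\ell(E^0)=0$. Along each line $u_E$, $R(E)$ and $\Psi(E,\cdot,\cdot)$ are constant, $\ell(E)=y$, and $e^{-\sum E_k}$ is proportional to $e^{-y}$. Also, $Q(E)\ne\emptyset$ exactly when $y\ge0$, and $E\ge f(s)$ exactly when $y\ge u_E(s)$. Since $\int_u^\infty e^{-y}dy=e^{-u}$,
$$\int\Psi(E,s,\ell(E))\,p_E(s)\,\nu(dE)=\int_{E\ge f(s)}\frac{\mathbb E\Psi(E,s,\ell)}{R(E)}e^{-\sum E_k}dE .$$
Substitute $E=f(s)+\sigma$ and integrate over $s$. ∎

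## B Regularity of the data

Conditions [1] and [2] give $\int_0^\tau\lambda_0\le C$, $s^0\ge c$ and $\|\bar x\|+\|v\|+\|H\|\le C$. Let $\zeta_i=\Delta_i\{\bar x(Y_i)-X_i\}$. These vectors are i.i.d., and their projections on unit vectors have sub-Gaussian norm at most $C$. Compensating the counting process gives
$$\mathbb E\zeta_i=0,\qquad \mathbb E\zeta_i\zeta_i^\top=\mathbb E\Delta_iv(Y_i)=H .$$

**Lemma B.1.** *For any prescribed probability less than one, there are constants, including $c_1\in(0,1)$, such that the following hold with at least that probability.*

*(a) $\sum_{j\in A}(u^\top X_j)^2\le C(d+|A|\log n)$ for all index sets $A$ and unit vectors $u$. In particular, $\max_j\|X_j\|\le D:=C\sqrt{d+\log n}$.*

*(b) $\tilde\beta$ exists and $\|\tilde\beta-\beta^\circ\|\le C\sqrt{d/n}$. For $\beta\in B_{2\delta}$ and all $k$, we have $S^0(\beta,t_k)\ge c$ and*
$$\|g_k(\beta)-\zeta_{i_k}\|+\|\nabla^2f_k(\beta)-v(t_k)\|+\|n^{-1}\nabla^2F(\beta)-H\|\le C\big(\sqrt{d/n}+\|\beta-\tilde\beta\|\big).$$

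*(c) For $\beta\in B_{2\delta}$, we have $\sum_k\|g_k(\beta)\|^4\le Cnd^2$, and $\#\{k:u^\top g_k(\beta)\ge c_1\}\ge c_1n$ for all unit vectors $u$. In particular, $m\ge c_1n$.*

*Proof.* For fixed $u$ and $A$, the sum in (a) exceeds $y$ with probability at most $2^{|A|}e^{-y/M^2}$. A union bound over $A$ and over a $1/2$-net of the sphere with at most $5^d$ points proves (a).

Next let $\xi_i=(u^\top X_i)^2/M^2$. For $b>0$,
$$\mathbb E\exp\big(\xi_i^21\{\xi_i\le b\}/2b\big)\le1+\mathbb E(\xi_i^2e^{\xi_i/2})/2b\le1+C/b .$$
Hence $P(\sum\xi_i^2>yn)\le2ne^{-b}+e^{-n(y/2-C)/b}$. Take $b$ to be a large multiple of $\sqrt n$, and then $y$ a large constant. Since $d=O(\sqrt n)$, the same net gives, with probability tending to one,
$$\sup_{\|u\|=1}n^{-1}\sum_i(u^\top X_i)^4\le C.\tag{2}$$

The risk sets are nested. Symmetrization with random signs $\varepsilon_i$ and Lévy's inequality therefore give, for $j=0,1,2$,
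$$\mathbb E\sup_t\|S^j(\beta^\circ,t)-s^j(t)\|\le4\,\mathbb E\Big\|n^{-1}\sum_i\varepsilon_iX_i^{\otimes j}e^{\beta^{\circ\top}X_i}\Big\|\le C\sqrt{d/n}.\tag{3}$$
The last step is Bernstein's inequality on a net. It also gives $\|n^{-1}\sum_i\Delta_iv(Y_i)-H\|=O_P(\sqrt{d/n})$.

Now $g_k+X_{i_k}$, $\nabla^2f_k$ and $\nabla^3f_k$ are the mean, covariance and third central moment of the covariates in the $k$th risk set, under the weights $e^{\beta^\top X_j}$. So the left side of the display in (b) is at most $C\sqrt{d/n}$ at $\beta=\beta^\circ$.

Let $\|\beta-\beta^\circ\|\le3\delta$. Using $1-|y|\le e^y\le1+|y|e^{|y|}$, Hölder's inequality and (2), we get $S^0(\beta,t)\ge c$ and
$$n^{-1}\sum_ie^{\beta^\top X_i}|u^\top X_i|^3\le C(1+\delta e^{3\delta D})\le C .$$
Here we used $\delta D\le C\log^{3/4}n$ and $\delta\le n^{-1/5}$. Thus $\|\nabla^2f_k\|+\|\nabla^3f_k\|\le C$ and $\nabla^2F\succeq cnI$ on this ball. The martingale variance formula gives $\mathbb E\|\nabla F(\beta^\circ)\|^2\le Cnd$. By convexity, $F$ has a unique minimizer, and it lies within $C\sqrt{d/n}\le\delta$ of $\beta^\circ$. This proves (b).

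The first claim in (c) follows from (b) and (2). For the second, $u^\top\zeta_i$ has mean zero, variance at least $1/M$ and bounded fourth moment. Hence $\mathbb E(u^\top\zeta_i)_+\ge c$. The Paley–Zygmund inequality gives $P(u^\top\zeta_i\ge2c_1)\ge2c_1$ for a small $c_1$. Empirical frequencies of half-spaces have uniform error $O_P(\sqrt{d/n})$ by the Vapnik–Chervonenkis bound. Since $\zeta_i=0$ for censored subjects, (b) completes the proof. ∎

From now on the data satisfy Lemma B.1. Then $\|g_k\|\le2D$ and $\|\nabla^2f_k\|\le D^2$ everywhere. By convexity,
$$F(\beta)-F(\tilde\beta)\ge cn\delta\|\beta-\tilde\beta\|\qquad(\beta\notin B_\delta).\tag{4}$$
In particular, $Q^*$ is compact and Proposition 2.1 applies.

## C Proofs of Theorem 3.2 and Corollary 3.1

For $s\in B_\delta$, define a local function and its linearization,
$$\varrho_s(h)=m\max_k\{f_k(s+h)-f_k(s)-\sigma_k\},\qquad\bar\varrho_s(h)=m\max_k\{g_k(s)^\top h-\sigma_k\}.$$
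Let $R_s=\int e^{-(\varrho_s-\min\varrho_s)}$ and $p_s=e^{-(\varrho_s-\min\varrho_s)}/R_s$, so that $J(s)=\mathbb E(1/R_s)$. Let $P_s$ be the law of $\sigma$ reweighted by $1/\{R_sJ(s)\}$, with expectation $\mathbb E_s$. Define $\bar R_s,\bar p_s,\bar J,\bar P_s,\bar{\mathbb E}_s$ in the same way from $\bar\varrho_s$. The variable $\ell$ remains an independent standard exponential.

By Proposition 2.1, given $s^*=s$, the set $Q^*-s$ is distributed as $\{\varrho_s-\min\varrho_s\le\ell\}$ under $P_s$.

Put $\omega(h)=C\|h\|+D^2\|h\|1\{\|h\|>\delta\}$, with $C\ge1$ large enough that
$$\|g_k(s+h)-g_k(s)\|\le\omega(h),\qquad0\le\varrho_s(h)-\bar\varrho_s(h)\le m\,\omega(h)^2.\tag{5}$$

Call a random vector $h$ *admissible* if $\mathbb E[e^{(\varrho(h)-\min\varrho)/2}\mid\sigma]\le2^d$ for $\varrho=\varrho_s$ or for $\varrho=\bar\varrho_s$. Any point of $\{\varrho-\min\varrho\le\ell\}$ is admissible. So are draws from $p_s$ and $\bar p_s$. Indeed, if $u$ is convex and $u(\hat h)=0$, then $u((h+\hat h)/2)\le u(h)/2$, and hence $\int e^{-u/2}\le2^d\int e^{-u}$.

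**Lemma C.1.** *Let $s\in B_\delta$. The following hold for $P_s$, and also with $\bar P_s$ in its place.*

*(a) $P_s(A)\le e^{Cd}P(A)^{1/2}$ for every event $A$.*

*(b) There is $\theta=\theta(s,\sigma)\ge0$ such that $\bar\varrho_s(h)\ge c_1m\|h\|-\theta$ for all $h$, and $\mathbb E_se^{c\theta}\le e^{Cd}$.*

*(c) Every admissible $h$ satisfies $\mathbb E_se^{cn\|h\|}\le e^{Cd}$ and $\mathbb E_s\omega(h)^2\le Cd^2/n^2$.*

*Proof.* Write $g_k=g_k(s)$. Let $\theta$ be the least $y$ such that every unit vector $u$ admits a $k$ with $\sigma_k\le y/m$ and $u^\top g_k\ge c_1$. The pointwise bound in (b) follows.

Regard the $\sigma_k$ as the first arrivals of $m$ independent unit-rate Poisson processes. By time $y/m$ there are Poisson$(y)$ arrivals, with independent uniform labels. We use the epsilon-net theorem (Blumer et al., 1989). For a class of VC dimension at most $q$, and $N\ge\max(q,8/c_1)$ independent draws, it says that some member of probability at least $c_1$ is missed with probability at most $2(2eN/q)^q2^{-c_1N/2}$. With $q=d+1$ and Lemma B.1(c), this gives $P(\theta>y)\le2e^{-cy}$ for $y\ge Cd$. So $\mathbb Ee^{c\theta}\le e^{Cd}$ before reweighting.

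Let $(\varrho,R)$ be either $(\varrho_s,R_s)$ or $(\bar\varrho_s,\bar R_s)$, and put $a=\sqrt d/m$. Since $\min\varrho\le\varrho(0)\le0$,
$$c_1m\|h\|\le\theta+\varrho(h)-\min\varrho.\tag{6}$$
Thus $R\le e^\theta\int e^{-c_1m\|h\|}dh\le e^\theta(Ca)^d$. Jensen's inequality gives $\mathbb E(1/R)\ge(c/a)^d$.

To bound $R$ from below, let
$$K=\{h:\|h\|_\infty\le a,\ |g_k^\top h|\le\sigma_k+d/m\text{ for all }k\}.$$
On $K$ we have $\|h\|\le d/m$, so $\varrho\le2d$ by (5). Also $\min\varrho\ge-\theta$. Shrinking $K$ towards a minimizer of $\varrho$ by the factor $d/(2d+\theta)$ gives a set on which $\varrho-\min\varrho\le d$. Therefore
$$R\ge e^{-d}(2+\theta/d)^{-d}\,\mathrm{vol}(K).$$

By Šidák's (1967) inequality, the centered Gaussian probability of an intersection of symmetric slabs is at least the product of their probabilities. Apply this to $N(0,a^2I)$, and use $P(|N(0,1)|\le y)\ge1-e^{-y/2}$. Omitting any $k$ with $g_k=0$, we get
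$$\mathrm{vol}(K)\ge(ca)^d\prod_k(1-e^{-y_k}),\qquad y_k=\frac{\sigma_k+d/m}{2a\|g_k\|}.$$
Let $\gamma_k=\|g_k\|/\sqrt d$. The $y_k$ are independent, $y_k\ge1/(2\gamma_k)$, and $y_k$ has density at most $2\gamma_kd/m$. Since $(1-e^{-y})^{-4}\le1+Cy^{-4}$, Lemma B.1(c) gives
$$\mathbb E\prod_k(1-e^{-y_k})^{-4}\le\prod_k(1+C\gamma_k^4d/m)\le e^{Cd}.$$
Moreover $(2+\theta/d)^{4d}\le C^de^{c\theta}$. By Cauchy–Schwarz,
$$\mathbb ER^{-2}\le(C/a)^{2d}\le e^{Cd}(\mathbb ER^{-1})^2 .$$
Another use of Cauchy–Schwarz proves (a) and the moment bound in (b).

The first bound in (c) now follows from (6). It gives $P_s(n\|h\|>y)\le e^{Cd-cy}$. This implies the second bound, because $n\delta/(d+\log n)\to\infty$. ∎

Let $\Gamma=N(\tilde\beta,(nH)^{-1})$. Let $\pi_\delta$ and $\Gamma_\delta$ be $\pi$ and $\Gamma$ conditioned on $B_\delta$.

**Lemma C.2.** *The integral $\int_{B_\delta^c}(1+\|s-\tilde\beta\|^4)\,d(\pi+\Gamma)$ is negligible, and*
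$$d_{TV}(\pi,\Gamma)+\sqrt n\,W_2(\pi,\Gamma)\le C\epsilon .$$

*Proof.* The function $u_E$ is $2Dm$-Lipschitz. So $R(E)\ge n^{-Cd}$ for all $E$, and $J\le n^{Cd}$ everywhere. The preceding proof gives $J\ge n^{-Cd}$ on $B_\delta$. Integrating over $B_{1/\sqrt n}$ yields $W\ge e^{-F(\tilde\beta)}n^{-Cd}$. By (4), the tail integral for $\pi$ is at most $n^{Cd}e^{-cn\delta^2}$. This is negligible because $n\delta^2=d\log^{3/2}n$. The same bound holds for $\Gamma$.

For $s,s'\in B_\delta$, (5) gives $|\varrho_{s'}(h)-\varrho_s(h)|\le m\|s'-s\|\omega(h)$. If $\hat h$ minimizes $\varrho_s$, it follows that
$$\log R_{s'}-\log R_s\le m\|s'-s\|\,\omega(\hat h)+\log\int e^{m\|s'-s\|\omega}p_s .$$
Wherever the gradient exists, therefore, $\|\nabla_s\log R_s\|\le m\{\omega(\hat h)+\int\omega p_s\}$. The function $s\mapsto\log R_s$ is $4Dm$-Lipschitz for every $\sigma$, so we may differentiate $J$ under the expectation at almost every $s$. Lemma C.1(c) gives
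$$\|\nabla\log J(s)\|\le\mathbb E_s\|\nabla_s\log R_s\|\le Cd\qquad\text{a.e. on }B_\delta .$$

Put $x=s-\tilde\beta$ and $\Lambda=\log(d\pi_\delta/d\Gamma_\delta)$. By Lemma B.1(b),
$$\|\nabla\Lambda\|\le Cd+\|\nabla F(s)-nHx\|\le C(d+n\|x\|^2).$$
Hence $|\Lambda(s)-\Lambda(\tilde\beta)|\le C\delta(d+n\|x\|^2)$. Comparison with $\Gamma_\delta$ gives $\int e^{cn\|x\|^2}d\pi_\delta\le e^{Cd}$, and so $\int\|\nabla\Lambda\|^2d\pi_\delta\le Cd^2$.

We now use a logarithmic Sobolev inequality on a ball, as Kasprzak et al. (2022) do for posteriors. The measure $\Gamma_\delta$ has convex support, and its potential has Hessian at least $(n/M)I$. The transport and logarithmic Sobolev inequalities for such measures (Bobkov and Ledoux, 2000) give
$$\frac n{2M}W_2^2(\pi_\delta,\Gamma_\delta)\le\mathrm{KL}(\pi_\delta\,\|\,\Gamma_\delta)\le\frac M{2n}\int\|\nabla\Lambda\|^2d\pi_\delta\le C\epsilon^2 .$$
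Pinsker's inequality and the tail bound finish the proof. ∎

*Proof of Theorem 3.2.* On $\{s^*\in B_\delta\}$, apply Lemma C.1(c) to the point of $Q^*$ farthest from $s^*$.

For the complement, note that $F\le\sum_kE_k^*$ on $Q^*$. By (4),
$$\sup_{\beta\in Q^*}\|\beta-\tilde\beta\|\le\delta+C\sum_kE^*_k/(n\delta).$$
Also $W\ge e^{-F(0)}\ge n^{-n}$, so $\mathbb E^*e^{\sum E_k^*/2}\le2^m/W\le(2n)^n$. The fourth moment of the supremum is therefore at most polynomial in $n$. By Cauchy–Schwarz and Lemma C.2, the event $\{s^*\notin B_\delta\}$ contributes negligibly. We conclude that
$$\mathbb E^*\sup_{\beta\in Q^*}\|\beta-s^*\|^2\le Cd^2/n^2,\qquad P^*(Q^*\not\subset B_{3\delta/2})\text{ is negligible}.\tag{7}$$
Finally, couple $\sqrt n(s^*-\tilde\beta)$ optimally with $Z$ and apply Lemma C.2. ∎

*Proof of Corollary 3.1.* Lemma B.1(b) gives $\|\nabla F(\beta^\circ)+nH(\tilde\beta-\beta^\circ)\|=O_P(d)$. Let $\mathcal M_i$ be the counting process martingale of subject $i$, and put $V_i=\int_0^\tau(X_i-\bar x)\,d\mathcal M_i$. Then
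$$\nabla F(\beta^\circ)+\sum_iV_i=\sum_i\int_0^\tau\Big\{\frac{S^1(\beta^\circ,t)}{S^0(\beta^\circ,t)}-\bar x(t)\Big\}d\mathcal M_i(t).$$
This has norm $O_P(\sqrt d)$, by (3) and Lenglart's inequality. The $V_i$ are i.i.d., centered and sub-Gaussian, with covariance $H$.

For i.i.d. centered vectors $A_i$ with identity covariance, Bonis (2020, Theorem 1) proves
$$W_2\Big\{\mathcal L\Big(n^{-1/2}\sum_i A_i\Big),N(0,I)\Big\}\le14\,d^{1/4}\big\|\mathbb E[A_1A_1^\top\|A_1\|^2]\big\|_{HS}^{1/2}n^{-1/2}.$$
For $A_i=H^{-1/2}V_i$ the matrix has operator norm at most $Cd$, so the bound is at most $C\epsilon$. Thus $\sqrt n(\beta^\circ-\tilde\beta)$ can be coupled with $Z$ to within $O_P(\epsilon)$.

The map $\chi$ is 1-Lipschitz, and $\chi(Z)$ has density at most $C$. For a projection this holds because $\|\Pi_nZ\|$ is a chi variable times an independent factor bounded below by $c$. Let $G_n$ be the distribution function of $\chi(Z)$. Then $G_n(\sqrt n\chi(\beta^\circ-\tilde\beta))$ converges in law to the uniform distribution. Theorem 3.2 gives $G_n(\sqrt nq_n)\to1-\alpha$ in probability, and the result follows. ∎

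## D The Gaussian width of the linearized fiducial set

For a nonempty compact convex set $K$, let $\phi_K(y)=\max_{h\in K}y^\top h$. With $N\sim N(0,I_d)$ and $\tilde g_k=g_k(\tilde\beta)$, define
$$\mathcal W(K)=\mathbb E\phi_K(N),\qquad\Phi(K)=\sum_k\phi_K(-\tilde g_k).$$
Since $\sum_k\tilde g_k=0$, both functionals are translation invariant, nonnegative and monotone. Write $\varrho_0=\bar\varrho_{\tilde\beta}$, $u_0=\varrho_0-\min\varrho_0$ and $K_y=\{u_0\le y\}$.

The radius bound of Lemma C.1 only bounds $\mathcal W(K_\ell)$ by the order $d^{3/2}/n$. The next three lemmas improve this to $d\log^2n/n$.

**Lemma D.1.** $\bar{\mathbb E}_{\tilde\beta}\exp\{c\,\Phi(K_{\ell+1})/d\}\le C$.

*Proof.* Let $G$ have columns $\tilde g_k$. It has rank $d$ by Lemma B.1(c), and $G\mathbf 1=0$. Put $\bar Q(E)=\{h:G^\top h\le E\}$, and let $\mathcal K$ be the convex cone $\{E\in\ker G:\bar Q(E)\ne\emptyset\}$.

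Apply Proposition 2.1 to the linear functions $\tilde g_k^\top\beta$. Take $\Psi$ to be a translation-invariant functional of $\{u_E\le\ell\}$, multiplied by $1\{s\in[0,1]^d\}$. Replacing $E$ by $E+G^\top z$ translates $\bar Q(E)$ and $p_E$ by $z$, and preserves $\mathbf 1^\top E$. Integrating out $z$ shows that $\Phi(K_\ell)$ has the law of $\Phi(\bar Q(E))$, where $E$ has density proportional to $e^{-\mathbf 1^\top E}$ on $\mathcal K$.

The cone has dimension $m-d$, so $\mathbf 1^\top E$ is Gamma$(m-d)$ by homogeneity. Let $e_k'$ be the projection of the $k$th basis vector on $\ker G$. Then $\mathbf 1^\top e_k'=1$. A line parallel to $e_k'$ that meets $\mathcal K$ meets it in a half-line. Hence
$$\sup\{y:E-ye_k'\in\mathcal K\}=E_k+\phi_{\bar Q(E)}(-\tilde g_k)$$
is standard exponential. Summing over $k$ gives $\mathbb E\Phi(\bar Q(E))=m-(m-d)=d$.

The map $E\mapsto\Phi(\bar Q(E))$ is concave, and the law of $E$ is log-concave. By Prékopa's theorem, $y\mapsto P(\Phi\ge y)$ is log-concave. It equals 1 at $y=0$ and is at most $1/2$ at $y=2d$. So it is at most $2^{-y/(2d)}$ for $y\ge2d$. This proves the claim for $K_\ell$. Replacing $\ell$ by $\ell+1$ multiplies the expectation by at most $e$. ∎

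The next proof adapts Pisier's argument for the $K$-convexity constant (Pisier, 1989). Gaussian domination of sub-Gaussian systems is used in a related way by Pisier (2017).

**Lemma D.2.** *Let $\zeta=-\zeta_1$, and let $K$ be a deterministic compact convex set containing $0$. Then*
$$\mathbb E\phi_K(\zeta)\ge c\,\mathcal W(K)/\log^2n,\qquad\mathbb E\phi_K(\pm\zeta)^2\le C\,\mathcal W(K)^2 .$$

*Proof.* We use the sub-Gaussian comparison theorem (van Handel, 2025, Corollary 1.2; see also Song and Talagrand, 2026). Suppose $A$ is centered and $P(|u^\top A|>y)\le2e^{-y^2/2}$ for all unit $u$ and $y\ge0$. Then $A$ can be coupled with a standard normal $N$ so that $A=C_0\mathbb E(N\mid A)$, with $C_0$ universal. After rescaling, we have $\zeta=C_1\mathbb E(N\mid\zeta)$.

Write $\mathcal W=\mathcal W(K)$. Since $0\in K$, we have $\phi_K\ge0$ and $\max_K\|h\|\le\sqrt{2\pi}\,\mathcal W$. Jensen's inequality and the Gaussian Poincaré inequality give the second claim.

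Expand $\Psi(N)=\mathbb E(\zeta\mid N)=\sum_{j\ge1}\Psi_j$ into its Hermite components of degree $j$. Since $\mathbb E\zeta N^\top=H/C_1$, we have $\Psi_1=HN/C_1$. Condition [3] then gives $\mathbb E\phi_K(\Psi_1)\ge c\mathcal W$. For $|r|\le1$ and an independent copy $N'$ of $N$, Mehler's formula reads
$$\Psi^{(r)}:=\sum_jr^j\Psi_j=\mathbb E\{\Psi(rN+\sqrt{1-r^2}N')\mid N\}.$$
By Jensen's inequality, $\mathbb E\phi_K(\pm\Psi^{(r)})\le\mathbb E\phi_K(\pm\zeta)$.

Consider the seminorm $[A]=\mathbb E\{\phi_K(A)+\phi_K(-A)\}$ on random vectors. It satisfies $[\Psi^{(r)}]\le C\mathcal W$ and $[A]\le C\mathcal W(\mathbb E\|A\|^2)^{1/2}$. Let $q=\lceil\log_2(2d)\rceil$ and $\Pi(r)=\sum_{j\le q}r^j\Psi_j$. For $|r|\le1/2$, orthogonality gives
$$[\Psi^{(r)}-\Pi(r)]\le C\mathcal W\sqrt d\,|r|^{q+1}\le C\mathcal Wr^2 .$$
So $[\Pi(r)]\le C\mathcal W$ on that interval.

By Bernstein's inequality, a polynomial of degree $q$ bounded by one on $[-\frac12,\frac12]$ has second derivative at most $Cq^2$ on $[-\frac14,\frac14]$. By the Hahn–Banach theorem this also applies to $\Pi$. Therefore $[\Psi^{(r)}-r\Psi_1]\le Cq^2r^2\mathcal W$ for $0<r\le1/4$, and
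$$cr\mathcal W\le\mathbb E\phi_K(r\Psi_1)\le\mathbb E\phi_K(\zeta)+Cq^2r^2\mathcal W .$$
Take $r$ to be a small multiple of $q^{-2}$. ∎

The sets $K_y$ depend on the data. We transfer Lemma D.2 to them by sample compression, in the sense of Littlestone and Warmuth (1986). Put $r_0=d\log n/n$.

**Lemma D.3.** *Let $d\le\sqrt n/\log^4n$. Outside a further event of probability $o(1)$, the following holds for every $I\subset\{1,\dots,m\}$ with $|I|\le n^{4/5}$ and every $y\in\mathbb R^I$. If*
$$K(y)=\{h:\|h\|\le r_0,\ \tilde g_k^\top h\le y_k\text{ for }k\in I\}$$
*is nonempty, then*
$$\mathcal W(K(y))\le C\,\frac{\log^2n}n\,\{\Phi(K(y+\mathbf 1/m))+d\}.$$

*Proof.* Let $L=\lceil d\log^6n\rceil$. A *description* consists of:

- a set $A$ of at most $n^{4/5}$ subjects;
- a list of at most $n/L+1$ vectors in $n^{-2}\mathbb Z^d$, each of norm at most $n$;
- for each $i\in A$, a vector $a_i$ from the list and a number $z_i\in n^{-2}\mathbb Z\cap[-2,2]$.

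The number of descriptions is at most $\exp\{C(n^{4/5}+dn/L+d)\log n\}\le\exp(Cn/\log^5n)$. Each defines the set
$$K'=\{h:\|h\|\le r_0,\ (a_i-X_i)^\top h\le z_i\text{ for }i\in A\}.$$
If $K'$ is nonempty, let $K''$ be its translate that moves its point of least norm to the origin. The set $K''$ is independent of $(\zeta_i)_{i\notin A}$.

The sum of $j$ independent copies of a variable $V\ge0$ is below half its mean with probability at most $\exp\{-j(\mathbb EV)^2/(8\mathbb EV^2)\}$. This follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. By Lemma D.2,
$$\sum_{i=1}^n\phi_{K''}(-\zeta_i)\ge cn\,\mathcal W(K')/\log^2n\tag{8}$$
except with probability $\exp(-cn/\log^4n)$. So (8) holds for all descriptions with probability tending to one.

It remains to approximate $K(y)$ by some $K'$. Since $2Dr_0\le1$, we may assume $|y_k|\le1$. Group the risk sets by the integer part of their size divided by $L$. There are at most $n/L+1$ groups, and two sets in one group differ by fewer than $L$ subjects. Also $|\tilde\beta^\top X_j|\le M+CD\sqrt{d/n}\le C$. By Lemma B.1(a,b) and Cauchy–Schwarz, the weighted means $\tilde g_k+X_{i_k}$ within a group differ by at most $CL\sqrt{\log n}/n$. Moreover,
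$$r_0L\sqrt{\log n}/n\le Cd^2\log^{15/2}n/n^2=o(1/m).$$

Form the list by rounding one weighted mean from each group. Take $A=\{i_k:k\in I\}$, let $a_{i_k}$ be the vector of the group of $k$, and let $z_{i_k}$ be $y_k+1/(2m)$ rounded to the grid. Then $K(y)\subset K'\subset K(y+\mathbf 1/m)$. By Lemma B.1(b), the left side of (8) is at most $\Phi(K')+Cm\delta r_0\le\Phi(K')+d$. Monotonicity completes the proof. ∎

## E Proof of Theorem 3.1

We first count the maximizers at which exactly $d$ constraints are active, as in Hannig (2013) and Liu and Hannig (2016). The constraints are curved, so other maximizers can occur and the count gives only a lower bound. For $|S|=d$, let $G_S(\beta)$ have columns $g_k(\beta)$, $k\in S$. Put
$$J_w(\beta)=\sum_{|S|=d}|\det G_S(\beta)|\,1\{w\in G_S(\beta)(0,\infty)^d\}.$$

**Lemma E.1.** *Given $w$, the law of the maximizer (1) dominates the measure with density $e^{-F}J_w/W$. For each $s\in B_\delta$ and almost every $w$,*
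$$J_w(s)=\mathbb E\big[e^{\nabla F(s)^\top h_w}/\bar R_s\big],\tag{9}$$
*where $h_w$ maximizes $w^\top h$ over $\{\bar\varrho_s-\min\bar\varrho_s\le\ell\}$.*

*Proof.* Suppose that $G_S(\beta)$ is invertible and $w=G_S(\beta)\lambda$ with $\lambda>0$. Let $E=f(\beta)+\sigma$, where $\sigma$ is zero on $S$ and positive elsewhere. By convexity, $G_S(\beta)^\top(\beta'-\beta)\le0$ for all $\beta'\in Q(E)$. So $\beta$ is the unique maximizer, and $S$ is its active set. The map $(S,\beta,\sigma_{S^c})\mapsto E$ is therefore injective. Its Jacobian is $|\det G_S(\beta)|$, and integrating out $\sigma_{S^c}$ proves the first claim.

Now apply the same computation to the linear functions $\beta\mapsto g_k(s)^\top\beta$. Their sum is $b^\top\beta$, where $b=\nabla F(s)$, and their feasible sets are bounded by Lemma B.1(c). Exclude the null set of $w$ lying in the span of $d-1$ of the $g_k(s)$. For almost every $E$, no $d+1$ constraint hyperplanes have a common point. An optimal vertex then has exactly $d$ active constraints and positive multipliers. Thus the image of the corresponding measure $\nu$ has density exactly $e^{-b^\top\beta}J_w(s)$.

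By Proposition 2.1, this image gives a Borel set $A$ the mass
$$\int e^{-b^\top z}\,\mathbb E\big[1\{z+h_w\in A\}/\bar R_s\big]dz=\int_Ae^{-b^\top\beta}d\beta\ \,\mathbb E\big[e^{b^\top h_w}/\bar R_s\big].$$
Comparing the two expressions proves (9). ∎

*Proof of Theorem 3.1.* Let $J_*$ be the average of $J_w$ over $w$.

**Step 1: reduction to the linearized model.** For $s\in B_\delta$, (5) and Jensen's inequality give $R_s/\bar R_s\ge\exp(-m\int\omega^2\bar p_s)$. By Lemma C.1(c) and Jensen's inequality again,
$$\bar J(s)/J(s)=\mathbb E_s(R_s/\bar R_s)\ge e^{-C\epsilon^2}.$$
Lemma E.1 gives $d_{TV}\{\mathcal L^*(\beta^*),\pi\}\le\int(1-J_*/J)_+d\pi$. Together with Lemma C.2, this yields
$$d_{TV}\{\mathcal L^*(\beta^*),\Gamma\}\le C\epsilon+\int(1-J_*/\bar J)_+\,d\Gamma_\delta.\tag{10}$$
By (9) and Lemma C.1(c),
$$J_*(s)/\bar J(s)\ge\exp\{-\|\nabla F(s)\|\,\bar{\mathbb E}_s\|h_w\|\}\ge\exp(-Cd\|s-\tilde\beta\|).$$
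The integral in (10) is therefore at most $C\sqrt d\,\epsilon$.

It remains to prove the bound $C\epsilon\log^4n$. This is trivial unless $d\le\sqrt n/\log^4n$, which we now assume. Put $\bar\epsilon=\epsilon\log^3n$, so that $\bar\epsilon\to0$.

**Step 2: a Gaussian perturbation of the constraints.** Let $\mathbb E_0$ denote expectation when $s\sim\Gamma_\delta$, $\sigma\sim\bar P_{\tilde\beta}$, $\ell$ and $w$ are independent. Write $\theta=\theta(\tilde\beta,\sigma)$, and define
$$\Upsilon(h)=m\max_k|\{g_k(s)-\tilde g_k\}^\top h| .$$
This bounds both $|\bar\varrho_s(h)-\varrho_0(h)|$ and $|\nabla F(s)^\top h|$. Define $\Xi,\Xi'\ge0$ by
$$e^{\Xi}=\int_0^\infty\exp\Big(\sup_{K_y}\Upsilon/\bar\epsilon-y\Big)dy,\qquad e^{\Xi'}=\int e^{\Upsilon/\bar\epsilon}\,\bar p_{\tilde\beta}.$$
We claim that
$$\mathbb E_0e^\Xi+\mathbb E_0e^{\Xi'}\le C.\tag{11}$$

First fix a compact convex set $K\subset\{\|h\|\le r_0\}$, and put $x=s-\tilde\beta$. By Lemma B.1(b),
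$$\sup_K\Upsilon\le\max_{k,\pm}m\,\phi_K(\pm v(t_k)x)+Cm\delta^2r_0,\qquad m\delta^2r_0\le\bar\epsilon .$$
Under $\Gamma$, each of the $2m$ terms in the maximum has mean at most $C\sqrt n\,\mathcal W(K)$, because $v(t_k)x$ has covariance at most $(C/n)I$. Each term, and hence their maximum, is a $C\epsilon\log n$-Lipschitz function of a standard normal vector. By Gaussian concentration, the maximum has mean at most $C\sqrt n\,\mathcal W(K)+C\epsilon\log^{3/2}n$. Concentration of the maximum and $\Gamma_\delta\le2\Gamma$ now give
$$\int\exp\Big(\sup_K\Upsilon/\bar\epsilon\Big)d\Gamma_\delta\le C\exp\{C\sqrt n\,\mathcal W(K)/\bar\epsilon\}.\tag{12}$$

Let $I=\{k:\sigma_k\le3Dr_0\}$, and let $\mathcal G$ be the event that $\theta+\ell+1\le c_1mr_0$ and $|I|\le n^{4/5}$. Before reweighting, $|I|$ is binomial with mean at most $Cn^{3/4}\log n$. Chernoff's bound and Lemma C.1(a,b) show that $\mathcal G^c$ has probability at most $e^{-cd\log n}$.

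On $\mathcal G$, (6) places $K_{\ell+1}$ inside the ball of radius $r_0$. Put $y_k=\sigma_k+(\min\varrho_0+\ell)/m$. For $k\notin I$ we have $y_k\ge2Dr_0$, so the $k$th constraint holds throughout that ball. In the notation of Lemma D.3, this means $K_\ell=K(y)$ and $K_{\ell+1}=K(y+\mathbf 1/m)$. Hence
$$\sqrt n\,\mathcal W(K_\ell)/\bar\epsilon\le C\{\Phi(K_{\ell+1})/d+1\}/\log n .$$
By (12) and Lemma D.1, the event $\mathcal G$ contributes at most $C$ to $\mathbb E_0e^\Xi=\mathbb E_0\exp(\sup_{K_\ell}\Upsilon/\bar\epsilon)$.

On $\mathcal G^c$ we use the crude bound $\Upsilon(h)\le Cm\delta\|h\|$. Since $\delta/\bar\epsilon\to0$, (6) gives $\sup_{K_\ell}\Upsilon/\bar\epsilon\le o(1)(\theta+\ell)$. By Cauchy–Schwarz and Lemma C.1(b), this event contributes at most $e^{Cd-cd\log n}\le1$.

For $\Xi'$, draw $h$ from $\bar p_{\tilde\beta}$. If $\|h\|\le r_0$, apply (12) to $K=\{h\}$, which has width zero. The event $\{\|h\|>r_0\}$ contributes at most $e^{Cd-cd\log n}$, by the crude bound and Lemma C.1(c). This proves (11).

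**Step 3: comparison of the densities.** The supremum over $K_y$ increases with $y$. The definition of $\Xi$ therefore gives
$$\Upsilon(h)\le\bar\epsilon\,\{u_0(h)+\Xi\}\qquad\text{for all }h .$$
Consequently,
$$(1-\bar\epsilon)u_0-\bar\epsilon\,\Xi\le\bar\varrho_s-\min\varrho_0\le(1+\bar\epsilon)u_0+\bar\epsilon\,\Xi .$$
Since $\bar\epsilon\le1/2$, we get $|\min\bar\varrho_s-\min\varrho_0|\le\bar\epsilon\,\Xi$ and $u_0(h_w)\le2\ell+2\Xi$. The latter gives $|\nabla F(s)^\top h_w|\le\bar\epsilon(2\ell+3\Xi)$. By Jensen's inequality,
$$\Big|\log\frac{\bar R_s}{\bar R_{\tilde\beta}}\Big|\le|\min\bar\varrho_s-\min\varrho_0|+\Big|\log\int e^{\varrho_0-\bar\varrho_s}\bar p_{\tilde\beta}\Big|\le\bar\epsilon\,(\Xi+\Xi').$$

Thus both $\bar R_{\tilde\beta}/\bar R_s$ and $e^{\nabla F(s)^\top h_w}\bar R_{\tilde\beta}/\bar R_s$ have logarithm at most $\bar\epsilon(2\ell+4\Xi+\Xi')$ in absolute value. By (11), both are within $C\bar\epsilon$ of 1 in $L^1(\mathbb E_0)$. Their conditional expectations given $s$ are $\bar J(s)/\bar J(\tilde\beta)$ and, by (9), $J_*(s)/\bar J(\tilde\beta)$.

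For $a\ge0$ and $b>0$ we have $(1-a/b)_+\le|1-a|+|1-b|$. So the integral in (10) is at most $C\bar\epsilon$, which completes the proof. ∎

## F Proof of Theorem 3.3

In this model $\bar x=e_1/2$ and $v=\mathrm{diag}(\frac14,\frac12,\dots,\frac12)$, where $e_1$ is the first basis vector. Let $\hat\beta\in Q^*$ be a measurable minimizer of $\rho_{E^*}$, and put $t(E)=\ell(E)/m$.

**Step 1: an exact identity.** The function $t$ is Lipschitz and nondecreasing, and $t(E+y\mathbf 1)=t(E)+y$. So $\mu=\nabla t(E^*)$ exists almost surely and is a probability vector. Since $t_+$ vanishes outside $[0,\infty)^m$, integration by parts gives
$$\int e^{-\sum E_j}\,\partial_k(t_+)\,dE=\int e^{-\sum E_j}\,t_+\,dE .$$
Hence $\mathbb E^*\mu_k=\mathbb E^*t=1/m$.

For every $\beta$ we have $t(E^*+f(\beta)-f(\hat\beta))\ge t(E^*)$, with equality at $\beta=\hat\beta$. Differentiating gives $\sum_k\mu_kg_k(\hat\beta)=0$. Since also $\sum_kg_k(\tilde\beta)=0$,
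$$\mathbb E^*\sum_k\mu_k\{g_k(\hat\beta)-g_k(\tilde\beta)\}=0.\tag{13}$$

**Step 2: the bias of $\hat\beta_1$.** Write $\beta=(\beta_1,\gamma)$, and let $\xi^{(j)}$ be the sign vector of subject $j$. The weighted proportion of treated subjects in the $k$th risk set is
$$b_k(\beta)=\mathrm{expit}\{\beta_1+\psi_k(\gamma)\},\qquad\psi_k(\gamma)=\log\frac{\sum_{j:Y_j\ge t_k}X_j^{(1)}e^{\gamma^\top\xi^{(j)}}}{\sum_{j:Y_j\ge t_k}(1-X_j^{(1)})}.$$
The gradient and Hessian of $\psi_k$ are the weighted mean and covariance of $\xi^{(j)}$ among the treated. By Lemma B.1(b), $\|\nabla\psi_k(\tilde\gamma)\|\le C\sqrt{d/n}$, and on $B_{2\delta}$ we have $b_k=\frac12+O(\delta)$ and $\nabla^2\psi_k=I+O(\delta)$.

Put $\hat\beta-\tilde\beta=(x_1,x')$. Since $\mathrm{expit}(y)=\frac12+\frac y4+O(|y|^3)$, for $\hat\beta\in B_{2\delta}$,
$$4\{b_k(\hat\beta)-b_k(\tilde\beta)\}=x_1+\nabla\psi_k(\tilde\gamma)^\top x'+\tfrac12\|x'\|^2+O(\delta^3).$$
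Here $\delta^3=o(d/n)$. The event $\{\hat\beta\notin B_{2\delta}\}$ contributes negligibly, by (7) and the fourth moment bound preceding it. Theorem 3.2 gives
$$\mathbb E^*\|x'\|^2=(4+o(1))\frac dn,\qquad\mathbb E^*\max_k|\nabla\psi_k(\tilde\gamma)^\top x'|\le C\frac{\sqrt{d\log n}}n=o(d/n).$$
The first coordinate of (13) now yields $\mathbb E^*x_1=-(2+o(1))d/n$.

**Step 3: $Q^*$ is thin in the first coordinate.** Write $t=t(E^*)>0$. Outside an event of negligible probability, $Q^*\subset B_{3\delta/2}$ and $4t\le\delta/2$. Let $\rho^{(0)}$ and $\rho^{(1)}$ be the maxima of $f_k-E_k^*$ over untreated and treated failures, respectively.

Take $\beta\in Q^*$. Treated failures have $\partial_1f_k=b_k-1\le-1/3$ on $B_{2\delta}$, so $\rho^{(1)}(\beta+4te_1)<-t$. As $\min\rho_{E^*}=-t$, this forces $\rho^{(0)}(\beta+4te_1)\ge-t$. Untreated failures have $\partial_1f_k\le1$, and therefore $-5t\le\rho^{(0)}(\beta)\le0$.

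Untreated failures also have $g_k=e_1/2+O(\delta)$ on $B_{2\delta}$. Hence
$$\rho^{(0)}(\beta)-\rho^{(0)}(\hat\beta)=\tfrac12(\beta_1-\hat\beta_1)+O(\delta\|\beta-\hat\beta\|).$$
With (7), this gives $\mathbb E^*\sup_{Q^*}|\beta_1-\hat\beta_1|\le C(1+\delta d)/n=o(d/n)$. The first claim of the theorem follows for all selection rules.

**Step 4: total variation.** Let $\kappa$ clip a real number to $[-A,A]$. Since $\mathbb E\kappa(Z_1)=0$,
$$|\mathbb E^*\kappa(\eta_1^*)|\le2A\,d_{TV}\{\mathcal L^*(\eta_1^*),N(0,8)\}.$$
The coupling of Theorem 3.2 gives
$$\mathbb E^*|\eta_1^*-\kappa(\eta_1^*)|\le\mathbb E(|Z_1|-A/2)_++\mathbb E^*(|\eta_1^*-Z_1|-A/2)_+\le Ce^{-A^2/64}+C\epsilon^2/A .$$
This is at most $\epsilon$ when $A$ is a large multiple of $\sqrt{\log(e+1/\epsilon)}$. Since $|\mathbb E^*\eta_1^*|=(2+o(1))\epsilon$, the total variation distance is at least $\epsilon/(4A)$. ∎
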